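# Pure Pufferfish Privacy for Many Queries: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov Quilt Mechanism of Song, Wang and Chaudhuri answers a Lipschitz query on a correlated time series under pure Pufferfish privacy, with error independent of the length of the series. For $K$ queries its error grows linearly in $K$, as does that of its later extensions. Linear growth is unavoidable under pure differential privacy.

We show that it is avoidable under pure Pufferfish privacy. Fix a class of uniformly mixing homogeneous Markov chains whose nonzero transition probabilities are bounded below, and a small $\epsilon$. Any $K$ Lipschitz queries can then be answered with error $O(\sqrt{K\log K})$, on every database of every length. Error $\Omega(\sqrt K)$ is necessary on long series, for every such class. The upper bound extends to finite classes of Bayesian networks with small Markov Quilts. For time-inhomogeneous chains, we show that linear growth is optimal.

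## 1 Introduction

A sensitive time series is rarely collected to answer one question. Given a record of one person's physical activity, an analyst may want hundreds of Fourier coefficients, or the distance to each of many template routines. Each answer changes little when one entry changes, but a single entry can affect all the answers.

Pufferfish privacy [14] asks that the released answers hide each entry from an adversary who believes that the data follow a distribution in a class $\Theta$. Song, Wang and Chaudhuri [20] achieve this for Bayesian networks with the Markov Quilt Mechanism. If each entry has little influence outside a set of $\tau$ nearby entries, then Laplace noise of scale $O(\tau/\epsilon)$ suffices for one query, however long the series is. For $K$ queries their bound is $O(\tau K/\epsilon)$.

How far can the factor $K$ be improved? Gaussian noise reduces it to about $\sqrt K$ if the privacy guarantee may fail with small probability. Under pure differential privacy, where no failure is allowed, packing arguments rule this out [6, 13]. We show that pure Pufferfish privacy admits the square root with no failure probability. Our contributions are the following.

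- For a finite class of Bayesian networks, we give a pure mechanism with error $O\big(\frac{\tau}{\epsilon}\sqrt{K\ln\frac{2|\Theta|K\tau}{\pi\epsilon}}\big)$ on every database. Here $\pi$ is the smallest nonzero probability of a secret. The bound does not involve the number of entries.
- We extend this to infinite classes of homogeneous Markov chains with arbitrary initial distributions. On long series, the size of the class drops out of the bound.
- We prove that every Pufferfish mechanism has error $\Omega(\sqrt K/\epsilon)$, even for one known chain. For two-state symmetric chains the bounds also match in the spectral gap, up to logarithms.
- We prove an $\Omega(\tau K/\epsilon)$ lower bound for a class of $2^K/\epsilon$ inhomogeneous chains. Hence no analysis that uses only the sizes and max-influences of quilts can improve on [20] by more than a constant in the worst case.

The main obstacle is that every entry must be protected for every output, so a union bound over entries brings in the length of the series. We avoid it in two steps. Even the exact answers expose only a bounded number of entries on average. Noise then *multiplies* the exposure of each entry by a small factor.

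### 1.1 Related Work

Song and Chaudhuri [19] show that the privacy parameters of Markov Quilt Mechanisms add up on Markov chains, even when the quilts differ. Ghosh and Kleinberg [12] and Bai et al. [1] translate general entry-level differentially private mechanisms into Pufferfish mechanisms. The latter also show that inequalities resembling differential privacy are necessary for linear composition under repeated use. To our knowledge, error linear in $K$ is the best previous length-independent bound for general Lipschitz queries. Proposition 5.3 shows that translating a pure differentially private mechanism cannot improve it. Gaussian noise has been studied under relaxations of Pufferfish [16, 17, 22].

In differential privacy, the square-root law with $\delta>0$ is advanced composition [8]. Pure analogues are known for linear queries, at a cost that grows with the universe [13], and for randomized response [4]. Lin et al. [15] remove $\delta$ by mixing with a uniform output and adding noise. They need $\log(1/\delta)$ to be of the order of the output dimension, which restores the factor $K$ here. Mixing with a dominating distribution is an established device; see also Chen, Sridharan and Steurer [5]. What is new below is the bound on how little mass that distribution needs.

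Several tools are borrowed. Lemma 2.3 is the privacy argument of [20]. Lemma 3.2 adapts the superadditivity of information over independent coordinates, familiar from [18]. Lemma 3.3 is related to amplification by post-processing [2], although our channel is not a contraction on arbitrary inputs. The auxiliary variable in Section 4 is a Laplace variant of the Hubbard–Stratonovich transformation. The lower bounds use Hadamard queries, as in [9], and packing, as in [6, 13].

## 2 The Setting

**Example: Activity Monitoring.** Entry $X_i$ is a subject's activity at time $i$. Any weighted count $\sum_i c_i\mathbf 1[X_i=\text{running}]$ with $|c_i|\le1$ is a permitted query. So is the number of entries that must change for the record to follow a given routine. We wish to release $K$ such numbers while hiding the activity at every instant.

### 2.1 The Privacy Framework

We use the instantiation of [20, Section 4.1]. The database is $X\in\mathcal X^n$, with $|\mathcal X|=k$. A *secret* is an event $\{X_i=a\}$. A *secret pair* of a distribution is an ordered pair $(s,s')$ of secrets about the same entry, both of positive probability.

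**Definition 2.1.** A mechanism $M$ is $\epsilon$-Pufferfish private for $\Theta$ if, for every $\theta\in\Theta$, every secret pair $(s,s')$ of $\theta$ and every event $S$,
$$\Pr_\theta(M(X)\in S\mid s)\le e^\epsilon\Pr_\theta(M(X)\in S\mid s').$$

Throughout, $0<\epsilon\le1$. The queries $F=(F_1,\dots,F_K)$ are fixed in advance, and each $F_j$ changes by at most $1$ when one entry changes. Our upper bounds hold for the *worst-case error*
$$\max_{x,j}\ \mathbb E\,|M_j(x)-F_j(x)|.$$
Our lower bounds hold for the smaller *average error*
$$\sup_{\theta\in\Theta}\ \tfrac1K\,\mathbb E_{X\sim\theta}\|M(X)-F(X)\|_1 .$$

### 2.2 Additional Notation

We need only one property of Markov Quilts.

**Definition 2.2.** A distribution $\mu$ is *$(\tau,\eta)$-local* if each $i$ lies in a set $N_i$ of at most $\tau$ indices whose complement $O_i$ satisfies
$$\mu(X_{O_i}=o\mid s)\le e^\eta\,\mu(X_{O_i}=o\mid s')$$
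for all $o$ and all secret pairs $(s,s')$ about $X_i$. It is *$\pi$-regular* if every secret has probability zero or at least $\pi$.

A Markov Quilt with at most $\tau$ nearby nodes and max-influence at most $\eta$ provides such an $N_i$, because the remote nodes are independent of $X_i$ given the quilt.

A weight $\psi:\mathcal X^n\to[0,\infty)$ is *$\gamma$-smooth* if $\psi(x)\le e^\gamma\psi(x')$ whenever $x,x'$ differ in one entry. A mechanism is *$\gamma$-entry private* if the probability of each output event is $\gamma$-smooth.

**Lemma 2.3.** Let $\mu$ be $(\tau,\eta)$-local and $\pi$-regular, let $\psi$ be $\gamma$-smooth, and put $\eta'=\eta+\tau\gamma$.

1. For every secret pair, $\mathbb E_\mu[\psi\mid s]\le e^{\eta'}\mathbb E_\mu[\psi\mid s']$.
2. If $\psi\not\equiv0$, the distribution proportional to $\psi\mu$ is $(\tau,2\eta')$-local and $e^{-\eta'}\pi$-regular.

For distributions on a finite set, the *excess* of $p$ over $q$ at level $\eta$ is
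$$\Delta_\eta(p\|q)=\sum_y\big(p(y)-e^\eta q(y)\big)_+=\max_S\big(p(S)-e^\eta q(S)\big).$$
We write $\lambda_c$ for the Laplace density proportional to $e^{-c\|z\|_1}$, in a dimension clear from context. All proofs are in the Appendix.

## 3 A General Mechanism

### 3.1 Decoys

Gaussian noise violates Definition 2.1 on rare outputs that are much likelier under $s$ than under $s'$. We can repair this by occasionally producing those outputs on purpose, whichever secret holds. We call such an output a *decoy*. Using a separate decoy for each secret pair gives a first bound.

**Proposition 3.1.** Let $\Theta$ be a finite set of $(\tau,\epsilon/2)$-local distributions. There is an $\epsilon$-Pufferfish mechanism with worst-case error
$$O\Big(\frac\tau\epsilon\sqrt{K\ln(2nk|\Theta|/\epsilon)}\Big).$$
For Markov chains it runs in polynomial time, given an oracle for $F$ and exact real arithmetic.

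Unlike the bound of [20], this one grows with $n$. On long enough series it is worse than linear in $K$.

### 3.2 Performance Guarantees Independent of Length

We now show that all secrets together need little decoy mass. The first step concerns a statistic released with no noise at all.

**Lemma 3.2 (Few secrets are exposed).** Let $\mu$ be $(\tau,\eta)$-local and $\pi$-regular, with $0<\eta\le1/8$. Let $U$ be a function of $X$ with at most $e^H$ values, and let $p_s$ be its law given $s$. Summing over all secret pairs,
$$\sum_{(s,s')}\Delta_{4\eta}(p_s\|p_{s'})\le\frac{4\tau H}{\pi^2\eta}.$$

Next, pass $U$ through a channel $G$ with finitely many outputs. Suppose that, for some $\delta>0$ and all events $S$,
$$G(S\mid U(x))\le e^\eta G(S\mid U(x'))+\delta\quad\text{whenever $x,x'$ differ in at most $\tau$ entries.}\tag{1}$$
Let $q_s$ be the law of the output given $s$. The usual argument bounds the excess of each pair by about $\delta$. In fact, $\delta$ multiplies the excess that was there before.

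**Lemma 3.3 (Excesses multiply).** Under the hypotheses of Lemma 3.2 and (1), every secret pair satisfies
$$\Delta_{6\eta}(q_s\|q_{s'})\le\frac{2\delta}{\eta}\,\Delta_{4\eta}(p_s\|p_{s'}).$$

**Theorem 3.4 (One decoy for all secrets).** Under the same hypotheses there is a distribution $\rho$ such that, for all secret pairs and all outputs $y$,
$$q_s(y)\le e^{6\eta}q_{s'}(y)+\zeta\rho(y),\qquad \zeta=\frac{8\delta\tau H}{\pi^2\eta^2}.$$
If $\zeta\le6\eta$, then replacing the output by a sample from $\rho$ with probability $\zeta/(6\eta)$ gives $6\eta$-Pufferfish privacy for $\{\mu\}$.

It matters that $H$ measures the statistic *before* noise is added. For independent fair bits, releasing $(i,X_i)$ for a uniform $i$ satisfies (1) with $\tau=1$, $U=X$ and $\delta=1/n$. Its output is short, yet it always reveals a secret.

## 4 A Mechanism for Bayesian Networks

Two issues remain. The range of $F$ grows with $n$, and $\Theta$ may be infinite. We handle the first by releasing a coarse Laplace estimate and refining it inside a bounded box. We handle the second by making nearby distributions share their decoys.

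### 4.1 The Setting

Put $\eta=\epsilon/32$ and $\gamma_0=\eta/(3\tau)$. Assume that every $\theta\in\Theta$ is $(\tau,\eta)$-local and $\pi$-regular.

Fix a statistic $\Phi:\mathcal X^n\to\mathbb R^d$ that changes by at most $1$ in $L_1$ norm when one entry changes. Put $c=\gamma_0/2$ and $r=c/(2d)$. Say that $\theta$ is *close* to $\vartheta$ if
$$\theta(x)\propto\vartheta(x)e^{\langle v,\Phi(x)\rangle}\quad\text{for some }\|v\|_\infty\le r.$$
The radius $r$ does not depend on $n$, so close distributions can be almost mutually singular.

The mechanism takes a finite set $\Theta_0\subseteq\Theta$ and a $\gamma_0$-entry private *selector* $J$ with values in $\Theta_0$. It also takes parameters $0<\gamma\le\gamma_0$ and $m\ge1$. Define
$$B=\Big\lceil\frac K\gamma\ln\frac K\gamma\Big\rceil,\qquad \Omega=\{-B,\dots,B\}^K,\qquad H=\ln|\Omega|,$$
$$\delta=\frac{\epsilon\pi^2\eta^2}{24\,mB\tau H},\qquad \sigma=\frac{16\tau}{\epsilon}\sqrt{2K\ln(2/\delta)}.$$

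### 4.2 The Decoy Mechanism

Let $[u]$ be the point of $\Omega$ nearest to $u$, and put $U_w(x)=[F(x)-w]$. Let $G$ be the channel $u\mapsto[u+\sigma Z]$, with $Z$ a standard Gaussian vector.

For a possible value $\vartheta$ of the selector, $w\in\mathbb R^K$ and $z\in\mathbb R^d$, define the posterior
$$\mu_{\vartheta,w,z}(x)\propto\vartheta(x)\,\Pr(J(x)=\vartheta)\,\lambda_{\gamma/K}(w-F(x))\,\lambda_c(z-\Phi(x)).$$
It is $(\tau,4\eta)$-local by Lemma 2.3. Let $\rho_{\vartheta,w,z}$ be the decoy distribution of Theorem 3.4 for this posterior, the statistic $U_w$ and the channel $G$.

> **Algorithm 1: Decoy Mechanism** (database $x$)
>
> Draw $W$ with density $\lambda_{\gamma/K}(\cdot-F(x))$. Then take one of three branches.
>
> 1. With probability $1-1/B$, draw $Y\sim G(\cdot\mid U_W(x))$.
> 2. With probability $1/(2B)$, draw $\vartheta=J(x)$, draw $z$ with density $\lambda_{c-r}(\cdot-\Phi(x))$, and draw $Y\sim\rho_{\vartheta,W,z}$.
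> 3. With probability $1/(2B)$, draw $Y$ uniformly from $\Omega$.
>
> **Return** $W+Y$.

**Theorem 4.1 (Privacy and utility).** Algorithm 1 is $\epsilon$-Pufferfish private for $\Theta$ in each of the following cases.

- (a) Every $\theta\in\Theta$ is close to a member of $\Theta_0$, the selector is uniform on $\Theta_0$, and $m=|\Theta_0|$.
- (b) $m=1$, and for every $\theta\in\Theta$,
$$\Pr_\theta\big(\theta\text{ is not close to }J(X)\big)\le\frac{\pi\epsilon}{4B}e^{-\gamma n-H}.$$

Its worst-case error is at most $\sigma+4=O\big(\frac\tau\epsilon\sqrt{K\ln\frac{mK}{\pi\gamma}}\big)$.

Taking $\Phi=0$, $\Theta_0=\Theta$ and $\gamma=\gamma_0$ gives the following.

**Corollary 4.2.** For a finite class of $(\tau,\epsilon/32)$-local, $\pi$-regular distributions and every $n$, there is an $\epsilon$-Pufferfish mechanism with worst-case error
$$O\Big(\frac\tau\epsilon\sqrt{K\ln\frac{2|\Theta|K\tau}{\pi\epsilon}}\Big).$$

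### 4.3 Case Study: Markov Chains

**The Setting.** Let $\Theta$ be any nonempty set of homogeneous Markov chains of length $T$ on $k\ge2$ states, with arbitrary initial distributions. Assume that each transition matrix $P$ has three properties.

- Its stationary distribution $\pi_P$ is at least $\pi$ on every state.
- The second largest eigenvalue of $PP^*$ is at most $1-g$, where $P^*$ is the time reversal and $g>0$.
- Each nonzero entry of $P$ is at least $p$.

The first two are the mixing conditions used in [20]. The third is additional. It holds for every finite class, and for the interval classes in the experiments of [20]. Put
$$\tau_0=\frac1g\ln\frac2{\pi\epsilon},\qquad L=\ln\frac{2K}{g\pi p\epsilon}.$$
In this notation, the Markov Quilt Mechanism has error $O(\tau_0K/\epsilon)$.

**Theorem 4.3.** For every $T$ there is an $\epsilon$-Pufferfish mechanism for $\Theta$ with worst-case error $O(k\tau_0\sqrt{KL}/\epsilon)$. If $T\ge K\ln(2K)\,(2/(g\pi p\epsilon))^C$, where $C$ is an absolute constant, there is one with worst-case error
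$$O\big(\tau_0\sqrt{KL}/\epsilon\big).$$

Here $\Phi$ counts transitions. The first bound uses a grid of transition matrices whose size is independent of $T$. The second uses a selector that estimates $P$ privately.

## 5 Lower Bounds

We now ask whether the square root can be improved, whether the restriction on $\Theta$ is needed, and whether entry privacy could give the same result.

### 5.1 One Known Chain

**Theorem 5.1.** Fix a distribution $\theta$ and a state $a$. Suppose there are at least $K/\epsilon^2$ disjoint blocks of $\ell$ entries such that, in each block, the number of occurrences of $a$ has mean absolute deviation at least $\kappa$ from its mean. If $\epsilon\le\kappa/(4\ell)$, there are $K$ queries on which every $\epsilon$-Pufferfish mechanism for $\{\theta\}$ has average error at least
$$\frac{\kappa^2\sqrt K}{23\,\ell\,\epsilon}.$$

**Every chain.** For a chain as in Section 4.3, every state has probability at least $\pi/2$ after $O(\tau_0)$ steps. We may therefore take $\ell=1$ and $\kappa=\pi/2$. For $\epsilon\le\pi/8$ and $T\ge K/\epsilon^2+O(\tau_0)$, the error is at least $\pi^2\sqrt K/(92\epsilon)$.

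**Slow chains.** Take the stationary two-state chain that switches with probability $\alpha\le1/4$, so that $g=4\alpha(1-\alpha)$. A block of length $\ell=\lfloor1/(2\alpha)\rfloor$ is constant with probability at least $1/2$, so we may take $\kappa=\ell/4$. For $\epsilon\le1/16$ and $T\ge\ell\lceil K/\epsilon^2\rceil$, the error is $\Omega(\sqrt K/(g\epsilon))$.

### 5.2 Large Classes and Entry Privacy

**Theorem 5.2.** Let $\tau\ge1$ and $12\le D\le K$ be integers, let $\epsilon\le1/16$, and let $n\ge\tau D/\epsilon$. There is a class of at most $2^D/\epsilon$ inhomogeneous two-state chains, each $(\tau,0)$-local and $\frac1{64}$-regular, with the following property. On some $K$ queries, every $\epsilon$-Pufferfish mechanism for the class has average error at least $2^{-14}\tau D/\epsilon$.

The last bound is an average-case form of the packing argument of [13].

**Proposition 5.3.** Let $K\ge12$ and $0<\gamma\le1/16$, and let $X$ consist of $n$ independent fair bits. For all large $n$, there are $K$ queries on which every $\gamma$-entry private mechanism has average error at least $2^{-10}K/\gamma$.

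### 5.3 Discussion

For a fixed class as in Section 4.3 and a fixed $\epsilon\le\pi/8$, the optimal error on long series lies between constant multiples of $\sqrt K$ and $\sqrt{K\ln(2K)}$. For slow two-state chains it is $\sqrt K/(g\epsilon)$ up to logarithmic factors.

At $D=K$, Theorem 5.2 matches the Markov Quilt Mechanism. It also shows that the exponent $1/2$ on $\ln|\Theta|$ in Corollary 4.2 cannot be lowered. Proposition 5.3 shows that length-independent square-root error is impossible under pure entry privacy, even on typical data from a known distribution.

## 6 Conclusion

The cost of $K$ queries in [20] can be reduced from $K$ to nearly $\sqrt K$, and no further, while keeping pure privacy and error independent of length.

Several gaps remain. The upper and lower bounds differ by logarithmic factors. For classes of about $2^D$ distributions with $1\ll D\ll K$, they leave a gap between $\sqrt K+D$ and $\sqrt{KD}$. Our queries form one non-adaptive batch, and we make no claim about pure composition of repeated runs. Finally, we do not know how to sample the decoys of Algorithm 1 efficiently. The efficient mechanism of Proposition 3.1 pays a factor of order $\sqrt{\ln n}$.

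## Appendix A: General Mechanism Proofs

**Proof of Lemma 2.3.** Let $(s,s')$ concern $X_i$. Among databases with $x_{O_i}=o$, the weight varies by a factor of at most $e^{\tau\gamma}$. Hence
$$\mu(o\mid s)\,\mathbb E[\psi\mid o,s]\le e^{\eta'}\mu(o\mid s')\,\mathbb E[\psi\mid o,s'].$$
Summing over $o$ gives part 1.

After reweighting, the probability of $o$ given $s$ is the left side divided by $\mathbb E[\psi\mid s]$. Part 1 for the pair $(s',s)$ then gives locality with parameter $2\eta'$. The new probability of $s$ is $\mu(s)\,\mathbb E[\psi\mid s]/\mathbb E\psi\ge e^{-\eta'}\mu(s)$. ∎

**Proof of Proposition 3.1.** Put
$$\eta=\epsilon/2,\quad \delta=\frac{\epsilon}{n^2k^2|\Theta|},\quad u=\sqrt{2\ln(1/\delta)},\quad \sigma=\frac{\tau\sqrt K(u+1)}{\eta}.$$
Let $\phi$ be the density of $\sigma Z$, for $Z$ standard Gaussian in $\mathbb R^K$.

For $\theta\in\Theta$ and a secret pair $(s,s')$ about $X_i$, define a density $\rho_{\theta,s,s'}$ by the following procedure. Draw $x\sim\theta(\cdot\mid s)$, and then $x'\sim\theta(\cdot\mid s',X_{O_i}=x_{O_i})$. Let $\nu$ be a unit vector in the direction of $F(x)-F(x')$, arbitrary if this is zero. Output $F(x)+\sigma Z$, with $Z$ conditioned on $\langle Z,\nu\rangle\ge u$. This event has probability at most $\delta$.

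Since $\|F(x)-F(x')\|_2\le\tau\sqrt K$, a point $y=F(x)+\sigma Z$ with $\langle Z,\nu\rangle<u$ satisfies
$$\ln\frac{\phi(y-F(x))}{\phi(y-F(x'))}\le\frac{\eta u}{u+1}+\frac{\eta^2}{2(u+1)^2}\le\eta.$$
By locality, the law of $x'$ is at most $e^\eta\theta(\cdot\mid s')$. So the conditional densities $q_s$ of $F(X)+\sigma Z$ satisfy
$$q_s\le e^\epsilon q_{s'}+\delta\rho_{\theta,s,s'}\le e^\epsilon q_{s'}+(\epsilon/n)\rho,$$
where $\rho$ is the average of the at most $nk^2|\Theta|$ densities $\rho_{\theta,s,s'}$.

The mechanism samples from $\rho$ with probability $1/n$ and otherwise outputs $F(x)+\sigma Z$. It is private because $1+\epsilon\le e^\epsilon$. Clip coordinate $j$ to the interval $F_j(x_0)\pm n$, for a fixed database $x_0$. The error is then at most $\sigma+2$. For Markov chains, the conditional samples are obtained by forward–backward sampling. ∎

**Proof of Lemma 3.2.** Join each $i$ to the other members of $N_i$. Every subgraph of the resulting graph has average degree at most $2\tau-2$, so the graph has a proper coloring with $2\tau-1$ colors.

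Let $V_i$ consist of the entries that precede $i$ and have its color. Then $V_i$ is a function of $X_{O_i}$. Put $I_i=I(U;X_i\mid V_i)$. By the chain rule, the $I_i$ in one color class sum to at most the entropy of $U$. Therefore
$$\sum_iI_i\le2\tau H.\tag{2}$$

Fix $i$, and let $s$ range over the secrets about $X_i$ of positive probability. There are at most $1/\pi$ of them. Put
$$A_s=\mu(s\mid U,V_i),\qquad A'_s=\mu(s\mid V_i),\qquad R_s=\mu(s\mid U)/\mu(s).$$
Locality and Bayes' rule give $e^{-\eta}\mu(s)\le A'_s\le e^\eta\mu(s)$.

The function $\varphi(u)=u\ln u-u+1$ is convex and nonnegative. Its tangents at $e^{\pm\eta}$ give
$$\varphi(u)\ge\eta\big[(u-e^\eta)_++(e^{-\eta}-u)_+\big].$$
Since $I_i=\mathbb E\sum_sA'_s\varphi(A_s/A'_s)$, we obtain
$$\begin{aligned}
I_i/\eta&\ge\sum_s\mathbb E\big[(A_s-e^\eta A'_s)_++(e^{-\eta}A'_s-A_s)_+\big]\\
&\ge\sum_s\mathbb E\big[(A_s-e^{2\eta}\mu(s))_++(e^{-2\eta}\mu(s)-A_s)_+\big]\\
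&\ge\pi\sum_s\mathbb E\big[(R_s-e^{2\eta})_++(e^{-2\eta}-R_s)_+\big].
\end{aligned}$$
The last step uses Jensen's inequality given $U$, and $\mu(s)\ge\pi$.

Now $R_s$ is the density of $p_s$ with respect to the law of $U$. Hence
$$\Delta_{4\eta}(p_s\|p_{s'})=\mathbb E(R_s-e^{4\eta}R_{s'})_+\le\mathbb E(R_s-e^{2\eta})_++e^{4\eta}\,\mathbb E(e^{-2\eta}-R_{s'})_+ .$$
The pairs about $X_i$ thus contribute at most $e^{4\eta}I_i/(\pi^2\eta)$. Sum over $i$, using (2) and $e^{4\eta}\le2$. ∎

**Proof of Lemma 3.3.** Let $(s,s')$ concern $X_i$, and write $\Delta=\Delta_{4\eta}(p_s\|p_{s'})$. Fix an output event $S$. Put
$$f(x)=G(S\mid U(x)),\qquad h_s(u)=\mu(f(X)>u\mid s),$$
so that $q_s(S)=\int_0^\infty h_s$. We bound $h_s$ in two ways.

First, the event $\{f>u\}$ is determined by $U$, so
$$h_s(u)\le e^{4\eta}h_{s'}(u)+\Delta.\tag{3}$$
Second, let $E$ be the set of values of $X_{O_i}$ that have some completion with $f>u$. By (1), every completion of such a value has $f>e^{-\eta}(u-\delta)$. Applying locality to $E$ gives
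$$h_s(u)\le e^\eta h_{s'}\big(e^{-\eta}(u-\delta)\big).\tag{4}$$

Put $u_0=\delta/(1-e^{-\eta})\le2\delta/\eta$ and $u_1=e^{-\eta}(u_0-\delta)=e^{-2\eta}u_0$. Integrating (4) gives
$$\int_{u_0}^\infty h_s\le e^{2\eta}\int_{u_1}^\infty h_{s'}.$$
Since $h_{s'}$ is nonincreasing, $\int_0^{u_0}h_{s'}\le e^{2\eta}\int_0^{u_1}h_{s'}$. Integrating (3) therefore gives
$$\int_0^{u_0}h_s\le e^{6\eta}\int_0^{u_1}h_{s'}+u_0\Delta.$$
Adding the two bounds yields $q_s(S)\le e^{6\eta}q_{s'}(S)+u_0\Delta$. ∎

**Proof of Theorem 3.4.** By Lemmas 3.2 and 3.3, the function
$$y\mapsto\sum_{(s,s')}\big(q_s(y)-e^{6\eta}q_{s'}(y)\big)_+$$
has total mass at most $\zeta$. Let $\rho$ be its normalization, or the uniform distribution if it vanishes. The stated inequality follows.

With $\beta=\zeta/(6\eta)$, we get
$$(1-\beta)q_s+\beta\rho\le e^{6\eta}(1-\beta)q_{s'}+(1+6\eta)\beta\rho,$$
which proves privacy. ∎

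## Appendix B: Decoy Mechanism Proofs

### B.1 General Properties

We use the Gaussian mechanism [7, Theorem A.1]. If $0<\epsilon'<1$ and two vectors are within Euclidean distance $A$, then adding Gaussian noise of standard deviation $A\sqrt{2\ln(2/\delta)}/\epsilon'$ to each coordinate makes them $(\epsilon',\delta)$-indistinguishable.

**Proof of Theorem 4.1.**

*Step 1: the decoys.* If $x,x'$ differ in at most $\tau$ entries, then
$$\|U_w(x)-U_w(x')\|_2\le(\tau+1)\sqrt K\le2\tau\sqrt K.$$
So (1) holds with $4\eta=\epsilon/8$ in place of $\eta$.

Each of the three weights defining $\mu_{\vartheta,w,z}$ is $\gamma_0$-smooth, so their product is $(\eta/\tau)$-smooth. By Lemma 2.3, $\mu_{\vartheta,w,z}$ is $(\tau,4\eta)$-local and $(\pi/2)$-regular.

Fix $\vartheta$ and $w$. Let $q_{s,z}$ be the output law of $G$ on $U_w(X)$ when $X\sim\mu_{\vartheta,w,z}(\cdot\mid s)$. Theorem 3.4 gives
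$$q_{s,z}\le e^{24\eta}q_{s',z}+\zeta\rho_{\vartheta,w,z},\qquad\zeta=\frac{2\delta\tau H}{\pi^2\eta^2}=\frac{\epsilon}{12mB}.\tag{5}$$

*Step 2: close distributions share decoys.* Fix $\theta\in\Theta$ and a secret pair $(s,s')$ of $\theta$. Imagine that $J$ is drawn in every branch, with fresh randomness. Let $f^b_s(\vartheta,w,y)$ be the joint density of $(J,W,Y)$ in branch $b$, under $\theta$ given $s$. We claim that, if $\theta$ is close to $\vartheta$,
$$f^1_s(\vartheta,w,y)\le e^{26\eta}f^1_{s'}(\vartheta,w,y)+3\zeta f^2_{s'}(\vartheta,w,y).\tag{6}$$
Both sides vanish if $\vartheta$ is never selected, so assume otherwise.

Write $\theta\propto\vartheta e^{\langle v,\Phi\rangle}$ with $\|v\|_\infty\le r$. Let $\tilde\lambda$ be the probability density proportional to $\lambda_c(z)e^{\langle v,z\rangle}$. By Jensen's inequality, $\int\lambda_c(z)e^{\langle v,z\rangle}dz\ge1$. Hence
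$$\tilde\lambda\le\Big(\frac c{c-r}\Big)^d\lambda_{c-r}\le2\lambda_{c-r}.\tag{7}$$
Define
$$\psi_z(x)=\Pr(J(x)=\vartheta)\,\lambda_{\gamma/K}(w-F(x))\,\tilde\lambda(z-\Phi(x)),\qquad a_s(z)=\mathbb E_\theta[\psi_z\mid s].$$
In the product $\theta\psi_z$, the factors $e^{\pm\langle v,\Phi(x)\rangle}$ cancel. Thus $\theta\psi_z$ is proportional to $\mu_{\vartheta,w,z}$, whatever $v$ is. Since $\tilde\lambda$ integrates to one,
$$f^1_s(\vartheta,w,y)=\int a_s(z)\,q_{s,z}(y)\,dz,$$
and likewise for $s'$. By (7),
$$f^2_{s'}(\vartheta,w,y)\ge\frac12\int a_{s'}(z)\,\rho_{\vartheta,w,z}(y)\,dz.$$
As $c+r\le\gamma_0$, the weight $\psi_z$ is $(\eta/\tau)$-smooth. Lemma 2.3 gives $a_s\le e^{2\eta}a_{s'}$. Multiply this by (5) and integrate over $z$. Since $2e^{2\eta}\le3$, this proves (6).

*Step 3: summing over the selector.* Write $f^b_s(w,y)=\sum_\vartheta f^b_s(\vartheta,w,y)$. We show that
$$f^1_s\le e^\epsilon f^1_{s'}+\frac\epsilon{4B}\big(f^2_{s'}+f^3_{s'}\big).\tag{8}$$

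In case (a), $f^1_s(\vartheta,w,y)=f^1_s(w,y)/m$. Multiplying (6) by $m$, for one $\vartheta$ to which $\theta$ is close, gives (8).

In case (b), sum (6) over all $\vartheta$ to which $\theta$ is close. Put $\Lambda=\max_x\lambda_{\gamma/K}(w-F(x))$. Since $\theta(s)\ge\pi$, the remaining $\vartheta$ contribute at most $\frac\epsilon{4B}e^{-\gamma n-H}\Lambda$ to $f^1_s(w,y)$. Smoothness gives $f^3_{s'}(w,y)\ge e^{-\gamma n-H}\Lambda$. So (8) holds again.

*Step 4: privacy.* In branches 2 and 3, the density of $(W,Y)$ is $(\eta/\tau)$-smooth in $x$. Lemma 2.3 gives $f^2_s+f^3_s\le e^{2\eta}(f^2_{s'}+f^3_{s'})$. Together with (8), this bounds the density of $(W,Y)$ given $s$ by
$$e^\epsilon\Big(1-\frac1B\Big)f^1_{s'}+\frac{e^{2\eta}+\epsilon/2}{2B}\big(f^2_{s'}+f^3_{s'}\big).$$
Since $e^{2\eta}+\epsilon/2\le e^\epsilon$, the pair $(W,Y)$ is $\epsilon$-Pufferfish private. So is $W+Y$.

*Step 5: error.* Fix $x$ and $j$. The variable $\xi=F_j(x)-W_j$ is Laplace with scale $K/\gamma$, so
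$$\mathbb E|\xi-U_W(x)_j|\le\tfrac12+\mathbb E(|\xi|-B)_+=\tfrac12+\tfrac K\gamma e^{-B\gamma/K}\le\tfrac32.$$
In branch 1, $\mathbb E|Y_j-U_W(x)_j|\le\sigma+\frac12$. The other branches have total probability $1/B$, and in them $|Y_j-U_W(x)_j|\le2B$. The total is at most $\sigma+4$.

Finally, $1/\gamma\ge96\tau/\epsilon$ implies $\ln(2/\delta)=O(\ln(mK/(\pi\gamma)))$. ∎

### B.2 Markov Chains

**Proof of Theorem 4.3.** It suffices to achieve privacy $2\epsilon$. Put $\eta=\epsilon/32$, $t=\lceil(2/g)\ln(8/(\pi\eta))\rceil$ and $\tau=2t$. Then $\tau=O(\tau_0)$. Note that $k\le1/\pi$.

*Locality.* On mean-zero functions in $L^2(\pi_P)$, the matrix $P$ has norm at most $\sqrt{1-g}$. Applying this to the functions $\mathbf 1_a/\pi_P(a)-1$ gives the standard estimate (cf. [10])
$$\Big|\frac{P^t(a,b)}{\pi_P(b)}-1\Big|\le\frac{(1-g)^{t/2}}\pi\le\frac\eta8.\tag{9}$$
In particular, the ratio lies in $[e^{-\eta/4},e^{\eta/4}]$.

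Let $\theta_P$ be the stationary chain, and take $N_i=\{j:|j-i|<t\}$. The probability of $x_{O_i}$ given $X_i=a$ depends on $a$ only through the factors $P^t(x_{i-t},a)/\pi_P(a)$ and $P^t(a,x_{i+t})$. A factor is omitted if its index is out of range. Each varies with $a$ by at most $e^{\eta/2}$. So $\theta_P$ is $(\tau,\eta)$-local and $\pi$-regular.

*Initial distributions.* Overwrite the first $t$ entries with a fixed state. This adds at most $t$ to the error, and settles the case $T\le t$. Treat the remaining $n=T-t$ entries as the database. Suppose a mechanism on them is $\epsilon$-private for all the stationary chains $\theta_P$.

By (9), under any initial distribution these entries have a density within $e^{\pm\eta/4}$ with respect to $\theta_P$. Given a secret about one of them, the density with respect to the stationary conditional law is within $e^{\pm\eta/2}$. The privacy loss for these secrets is thus at most $\epsilon+\eta$, as in [20, Theorem 2.4].

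Given a secret about $X_i$ with $i\le t$, the output law is a mixture of the output laws given $X_{t+1}=b$. These are pairwise within a factor $e^\epsilon$, and hence so are their mixtures. It remains to treat the stationary chains.

*Closeness.* Let $N(x)$ be the matrix of transition counts. Let $\Phi(x)$ be one quarter of the vector formed by $N(x)$ and the $k$ indicators of $x_1$. Then $d=k^2+k$, and changing one entry changes $\Phi$ by at most $1$ in $L_1$ norm.

Put $e_P(a,b)=\pi_P(a)P(a,b)\in\{0\}\cup[\pi p,1]$. Suppose $e_P$ and $e_{P'}$ agree entrywise within a factor $e^{r/8}$. Then their row sums $\pi_P,\pi_{P'}$ do too, and $P,P'$ agree within $e^{r/4}$. Since
$$\theta_P(x)=\pi_P(x_1)\prod_{a,b}P(a,b)^{N_{ab}(x)},$$
it follows that $\theta_P$ is close to $\theta_{P'}$.

*Every length.* Group the matrices by which entries of $e_P$ vanish and by which interval of length $r/8$ contains each remaining $\ln e_P(a,b)$. Let $\Theta_0$ contain one chain from each group. Then
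$$|\Theta_0|\le\Big(2+\frac8r\ln\frac1{\pi p}\Big)^{k^2}=e^{O(k^2L)}.$$
Theorem 4.1(a), with $\gamma=\gamma_0$, gives the first bound.

*Long series.* Put $\omega=r\pi p/24$. Let $\Theta_0$ be a finite $\omega$-net of the stationary chains in the distance $\|e_P-e_{P'}\|_\infty$. The selector adds Laplace noise of scale $4/\gamma_0$ to each entry of $N(x)$, divides by $n-1$ to obtain $\hat e$, and returns the nearest member of $\Theta_0$. It is $\gamma_0$-entry private.

If $\|\hat e-e_P\|_\infty\le\omega$, the selected $P'$ has $\|e_{P'}-e_P\|_\infty\le3\omega=r\pi p/8$. The two matrices then have the same zero entries and agree within $e^{r/8}$. So $\theta_P$ is close to the selected chain.

By (9) and submultiplicativity, any two rows of $P^j$ are within total variation $2^{-\lfloor j/t\rfloor}$. The Doob martingale of $N_{ab}(X)$ therefore has increments at most $1+2t\le2\tau$. Its mean is $(n-1)e_P(a,b)$. Azuma's inequality gives
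$$\Pr\big(|N_{ab}-\mathbb EN_{ab}|>\omega n/4\big)\le2e^{-\omega^2n/(128\tau^2)}.$$
Each Laplace variable exceeds $\omega n/4$ in absolute value with probability $e^{-\gamma_0\omega n/16}$, and $\omega\le\gamma_0$.

Put $\gamma=\omega^2/(256\tau^2)$. For $n\ge2$, the selector fails with probability at most $3k^2e^{-2\gamma n}$. Condition (b) of Theorem 4.1 therefore holds once
$$n\ge\frac1\gamma\Big(H+\ln\frac{12k^2B}{\pi\epsilon}\Big).$$
Here $1/\gamma$ is polynomial in $2/(g\pi p\epsilon)$, and $H=O(K\ln(K/\gamma))$. This gives the stated length and the second bound. ∎

## Appendix C: Lower Bound Proofs

**Proof of Theorem 5.1.** Let $m$ be the power of two with
$$m\le\frac{K\kappa^2}{8\epsilon^2\ell^2}<2m.$$
Since $4\epsilon\ell\le\kappa\le\ell$, we have $K\le m\le K/\epsilon^2$. Let $S\in\mathbb R^m$ list the centered counts of $a$ in $m$ of the blocks.

Form $A$ from $K$ rows of an $m\times m$ Hadamard matrix, multiplying the columns by independent random signs. Khinchin's inequality [21] states that $\mathbb E|\sum_i\pm u_i|\ge\|u\|_2/\sqrt2$, which is at least $\|u\|_1/\sqrt{2m}$. We can therefore fix the signs so that $F=AS$ satisfies
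$$\mathbb E\|F\|_1\ge K\kappa\sqrt{m/2}.$$
Each $F_j$ is 1-Lipschitz.

Let $Y$ be the output of an $\epsilon$-Pufferfish mechanism with finite error. Given $Y$, the probabilities of $\{X_i=a\}$ and of its complement each change by a factor within $e^{\pm\epsilon}$. Applying this to the less likely of the two gives
$$|\Pr(X_i=a\mid Y)-\Pr(X_i=a)|\le(e^\epsilon-1)/2\le\epsilon.$$
Thus $\|\mathbb E[S\mid Y]\|_2\le\epsilon\ell\sqrt m$. The matrix $A$ has operator norm $\sqrt m$, so
$$\|\mathbb E[F\mid Y]\|_1\le\sqrt K\,m\epsilon\ell\le K\kappa\sqrt{m/8}.$$
By the triangle inequality and Jensen's inequality,
$$2\,\mathbb E\|Y-F\|_1\ge\mathbb E\big\|F-\mathbb E[F\mid Y]\big\|_1\ge K\kappa\sqrt{m/8}.$$
Since $\sqrt m>\kappa\sqrt K/(4\epsilon\ell)$ and $8\sqrt8<23$, the theorem follows. ∎

The last two proofs use the Gilbert–Varshamov bound [11, 3]: the cube $\{0,1\}^h$ contains at least $e^{h/8}$ words at pairwise Hamming distance at least $h/4$.

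**Proof of Theorem 5.2.** Put $N=\lceil e^{D/8}\rceil$, $m=\lfloor D/(16\epsilon)\rfloor\ge D$ and $R=\tau m/16$. Choose $u_1,\dots,u_N\in\{0,1\}^m$ and $v_1,\dots,v_N\in\{0,1\}^K$, each family at pairwise relative distance at least $1/4$.

To draw from $\theta_j$, flip each bit of $u_j$ independently with probability $1/64$, and repeat each resulting bit $\tau$ times. Pad to length $n$ with independent fair bits. Let $\Theta$ contain each $\theta_j$ and the hybrids that lead from it to $\theta_1$ by changing the law of one bit at a time. These are $(\tau,0)$-local, $\frac1{64}$-regular inhomogeneous chains. There are at most $N(m+1)\le2^D/\epsilon$ of them.

Two consecutive hybrids are mixtures of the same two conditional laws, obtained by fixing the bit in question. Privacy places the output laws under these two conditionals within a factor $e^\epsilon$. So the output laws under $\theta_j$ and $\theta_1$ are within a factor $e^{\epsilon m}\le e^{D/16}$.

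Let $d_j(x)$ be the Hamming distance from the first $\tau m$ entries of $x$ to the repeated word $u_j$. Define
$$F(x)=\sum_jv_j\min\{R,(2R-d_j(x))_+\}.$$
The repeated words are at least $4R$ apart, so at most one term is nonzero. Each coordinate is therefore a maximum of 1-Lipschitz functions. By Markov's inequality, under $\theta_j$ we have $d_j\le R$, and hence $F=Rv_j$, with probability at least $3/4$.

Suppose the average error is at most $R/32$. By Markov's inequality again, under $\theta_j$ the output lies in
$$E_j=\{y:\|y-Rv_j\|_1<RK/8\}$$
with probability at least $1/2$. These sets are disjoint. Under $\theta_1$ their probabilities sum to at least $Ne^{-D/16}/2\ge e^{D/16}/2>1$, a contradiction. So the error exceeds $R/32\ge2^{-14}\tau D/\epsilon$. ∎

**Proof of Proposition 5.3.** Put $N=\lceil e^{K/8}\rceil$ and $R=\lfloor K/(16\gamma)\rfloor$. Choose $v_j$ and define $E_j$ as above. Take $N$ disjoint groups of $\lfloor n/N\rfloor$ entries, and let
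$$F(x)=\sum_jv_j\cdot(\text{number of ones in group }j).$$

Obtain $X^j$ from $X$ by turning $R$ uniformly chosen zeros of group $j$ into ones, when there are that many. As $n\to\infty$, we have $F(X^j)=F(X)+Rv_j$ with probability tending to one. The laws of $X^j$ and $X$ are both exchangeable within the group. Their total variation distance tends to zero, because the same holds for a binomial distribution and its shift by $R$.

Suppose $M$ has average error at most $R/32$. For large $n$, it follows that
$$\Pr\big(M(X^j)-F(X)\in E_j\big)\ge1/2.$$
The databases $X$ and $X^j$ differ in at most $R$ entries, so entry privacy gives
$$\Pr\big(M(X)-F(X)\in E_j\big)\ge e^{-K/16}/2.$$
Summing over $j$ gives a total greater than one. So the error exceeds $R/32\ge2^{-10}K/\gamma$. ∎
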